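# The Value of Unlabeled Data for Lipschitz Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can at best tell a learner the marginal distribution of the instances. Ben-David, Lu and Pál asked how many labels this knowledge can save when nothing links the marginal to the labels. We answer the question for classification in $\mathbb R^d$ with a Lipschitz conditional probability function. If excess risks are compared up to a sufficiently large absolute constant, the largest possible saving is a factor of $d^{(1+o(1))d}$. The lower bound holds for every supervised learner. It uses marginals under which $e^{o(d)}$ labels suffice when the marginal is known, while $d^{(1-o(1))d}$ are needed when it is not. The matching upper bound is attained by a nearest neighbor rule, and rests on Chaudhuri and Dasgupta's idea of measuring neighborhoods by their probability mass.

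## 1 Introduction

We study binary classification in $\mathbb R^d$. An instance $X$ is drawn from a marginal distribution $\mu$, and its label $Y\in\{0,1\}$ equals 1 with probability $\eta(X)$. A learner sees $n$ independent labeled examples and is judged by how far its error probability exceeds that of the Bayes classifier $1(\eta(x)\ge 1/2)$. The only assumption is that $\eta$ is 1-Lipschitz. Any other Lipschitz constant can be absorbed by rescaling the space.

Now compare two learners. One is told $\mu$, as if it had unlimited unlabeled data, and uses the best rule for that marginal. The other has only the labeled sample. How many more labels does the second need in order to keep up with the first on *every* marginal?

One might expect the answer to be small, since $\mu$ places no restriction on $\eta$. We show that it is superexponential in $d$, and we determine it up to lower-order terms in the exponent.

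The comparison calls for an analysis that treats each marginal separately and hides no dependence on dimension in its constants. Chaudhuri and Dasgupta [5] gave such an analysis of $k$-nearest neighbor ($k$-NN) classification. They fix a query, examine the ball of probability mass about $k/n$ around it, and integrate over the query only at the end. We show that the radii of these balls also limit what *any* learner can do, even one that knows $\mu$.

### 1.1 Previous work on the value of unlabeled data

Ben-David, Lu and Pál [3] proposed the comparison above and conjectured that knowing the marginal saves at most a constant factor. For realizable learning to accuracy $\epsilon$, Darnstädt, Simon and Szörényi [6] bounded the saving by the order of the VC dimension times $\log(1/\epsilon)$, and showed that it can grow with the class. Golovnev, Pál and Szörényi [8] found it to be $\Theta(\log d)$ for coordinate projections on $\{0,1\}^d$. They also showed that nothing is saved for the class of all functions on a finite set, if the error and failure probability may be doubled. For specially built classes, knowing the marginal can decide whether learning is possible at all [7]. Göpfert et al. [9] compare the various ways of posing the question.

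These results do not cover the Lipschitz class. Its Bayes classifiers have infinite VC dimension. A separation for a subclass does not transfer either, because the informed learner must now cope with every Lipschitz function.

In nonparametric problems, gains from unlabeled data have been established under cluster, manifold and density-sensitive assumptions [2, 13, 15, 18]; see also [11]. There the smoothness required of $\eta$ depends on $\mu$. Without such a link, the closest work we know is that of Kpotufe [10]. He showed that $k$-NN regression with a locally chosen $k$ adapts to local dimension, and gave a lower bound for each doubling measure. Those results concern the exponent of $n$. They do not say how far a supervised learner must lag behind an informed one as $d$ grows.

### 1.2 Three motivating examples

The following examples are informal, and the proofs do not rely on them.

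First, let $\mu$ sit on a few points that are far apart. Labels at one point say nothing about another. Any learner must vote separately at each point, and knowing $\mu$ is of no use.

Second, let $\mu$ be uniform on $[0,W]^d$. With $e^{o(d)}$ examples, the neighbors of a query lie at distance about $W\sqrt d$. Yet every Lipschitz function is within $W/\sqrt j$, in $L^2(\mu)$, of a sum of functions of $j$ coordinates. Taking $j$ a little below $d$, these examples suffice for accuracy about $W/\sqrt d$. Bringing the neighbors that close would take about $d^d$ examples. This is not yet a gain from unlabeled data, since a supervised learner could simply guess that $\mu$ is uniform.

Third, lift the cube into a few extra dimensions as two randomly crumpled sheets, one for each class. An informed learner can tell which sheet a query lies on. An uninformed one must learn the crumpling. The difficulty is that heavy crumpling stretches the sheets, which makes other Lipschitz functions on them hard for the informed learner too. We resolve this by replacing each side of the cube with a many-legged star, folded onto an interval. The tips of the legs are close together in space but far apart along the star, so they can be lifted independently with little stretching.

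### 1.3 Results of this paper

Let $N_d(A)$ be the factor by which a supervised learner's sample must grow if its excess risk is to be within a factor $A$ of the informed optimum, for all marginals and all sample sizes.

- We bound the risk of an adaptive $k$-NN rule above, and the risk of every informed learner below, by the average of one local radius.
- We construct marginals under which $e^{o(d)}$ labels suffice for an informed learner, while any supervised learner needs $d^{(1-o(1))d}$.
- We conclude that $N_d(A)=(d/A)^{(1+o(1))d}$ for all $A$ between an absolute constant and $\sqrt d/\ln^5 d$.
- We show that at equal sample sizes, nearest neighbor is within a factor $O(d)$ of the informed optimum, and that no choice of $k$ improves this order.

## 2 Definitions and results

The norm on $\mathbb R^d$ is Euclidean unless stated otherwise, and $B(x,r)$ is the closed ball. Marginals are arbitrary Borel probability measures. A *learner* $g$ is a measurable map from a labeled sample, an independent random seed and a query to a label. We write $g_n$ for the classifier it produces from $n$ examples. Proofs are deferred to the appendix, and constants have not been optimized.

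### 2.1 Definitions

**The risk of a learner under a marginal.** Define
$$
\mathcal E_n(g,\mu)=\sup_\eta\ \mathbb E\Big[\,|2\eta(X)-1|\cdot 1\big(g_n(X)\ne 1(\eta(X)\ge 1/2)\big)\Big],
$$
where the supremum is over 1-Lipschitz $\eta:\mathbb R^d\to[0,1]$. The expectation is the usual excess risk.

**The informed optimum.** Let $M_n(\mu)=\inf_g\mathcal E_n(g,\mu)$. The infimum is taken after $\mu$ is fixed, so the learner may be tailored to $\mu$.

**The value of unlabeled data.** For $A\ge1$, let $N_d(A)$ be the least positive integer $N$ for which a single learner $g$ satisfies
$$
\mathcal E_{Nn}(g,\mu)\le A\,M_n(\mu)\qquad\text{for all $\mu$ and all $n\ge1$}.
$$
If there is no such integer, set $N_d(A)=\infty$.

**The critical radius.** The probability-radius of [5] is $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$. A vote over this ball has bias at most $r_p(x)$ and noise about $1/\sqrt{np}$. Balancing the two gives
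$$
\tau_n(x)=1\wedge\inf_{0<p\le1}\max\Big(r_p(x),\frac1{\sqrt{np}}\Big)
=1\wedge\inf\{t>0: nt^2\mu(B(x,t))\ge1\}.
$$
We write $\Phi_n(\mu)=\int\tau_n\,d\mu$. A similar radius is used for least squares on the line in [17].

### 2.2 A dimension-free bound for nearest neighbor

Let $R_k(x)$ be the distance from $x$ to its $k$th nearest training point, with ties broken by index. The learner $g^{\rm NN}$ picks the smallest $k$ minimizing $R_k(x)^2+1/(4k)$ and takes a majority vote among that many neighbors. Rules of this kind appear in [1, 10], and the following bound is a short pointwise argument in the manner of [5].

**Theorem 1.** *For any norm on $\mathbb R^d$, any $\mu$ and any $n$,*
$$\mathcal E_n(g^{\rm NN},\mu)\le 3\,\Phi_n(\mu).$$

### 2.3 A lower bound for informed learners

The lower bound in [5] is specific to $k$-NN. The next one applies to all learners.

**Theorem 2.** *Fix any norm on $\mathbb R^d$, any $\mu$ and any $n$.*

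*(a) $M_n(\mu)\ge \Phi_n(\mu)/(512\,d)$.*

*(b) If $0<\gamma\le 1/12$ and $N\ge(1+32\gamma d)^d$ is an integer, then $M_n(\mu)\ge \gamma\,\Phi_{Nn}(\mu)/16$.*

Thus an informed learner can beat the critical radius by a factor of order $d$ at most. Part (b) says how many extra labels cancel this advantage.

### 2.4 A lower bound for supervised learners

It remains to see whether a cleverer supervised learner could manage with far fewer extra labels. It cannot.

**Theorem 3.** *There is an absolute constant $d_o$ with the following property. For $d\ge d_o$ and $(\ln^4d)/\sqrt d\le\epsilon\le1$, there are an integer $n\le\exp(4d/\ln^2d)$ and a family $\mathcal P$ of marginals on $\mathbb R^d$, totally bounded in total variation, such that:*

*(a) $M_n(\mu)\le\epsilon$ for every $\mu\in\mathcal P$.*

*(b) For every learner $g$ and every $n'\le(\epsilon d/\ln^5d)^d$, some $\mu\in\mathcal P$ has $\mathcal E_{n'}(g,\mu)\ge1/8$.*

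Part (a) is a guarantee for all Lipschitz $\eta$, not only for those used to prove (b).

Exact knowledge of $\mu$ is not essential here. By total boundedness, a minimum distance estimate [20] from a large enough finite unlabeled sample finds a member of $\mathcal P$ within expected total variation $\epsilon/(n+1)$ of $\mu$. Running the learner designed for that member adds at most $\epsilon$ to the risk.

### 2.5 The value of unlabeled data

Together these bounds give our main result.

**Theorem 4.** *For all sufficiently large $d$ and all $576\le A\le\sqrt d/\ln^5d$,*
$$
\left(\frac{d}{10A\ln^5d}\right)^d\ \le\ N_d(A)\ \le\ \left\lceil\left(1+\frac{1536\,d}{A}\right)^d\right\rceil .
$$
*The lower bound also holds for $1\le A<576$. The upper bound holds for all $d$ and all $A\ge576$, and is attained by $g^{\rm NN}$.*

In particular, $N_d(A)=d^{(1+o(1))d}$ for each fixed $A\ge576$. In any fixed dimension, the saving is therefore bounded uniformly over marginals and sample sizes, as the conjecture of [3] would suggest. But the bound grows faster than any exponential in $d$, and no supervised learner improves on the leading term of nearest neighbor's exponent.

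### 2.6 Equal sample sizes

We may also give both learners the same number of labels and compare their risks.

**Theorem 5.** *(a) For all $d$, $\mu$ and $n$, we have $\mathcal E_n(g^{\rm NN},\mu)\le1536\,d\,M_n(\mu)$. Thus $N_d(A)=1$ for $A\ge1536\,d$.*

*(b) There is an absolute constant $c>0$ such that, for all large $d$, some $\mu$ and $n$ satisfy $\mathcal E_n(g,\mu)\ge c\,d\,M_n(\mu)$ for every $k$-NN rule $g$. Here $k$ may depend arbitrarily on the data and the query.*

For general supervised learners, Theorems 4 and 5 place the best ratio at equal sample sizes between $\sqrt d/\ln^5d$ and $1536\,d$. We have not determined $N_d(A)$ for $A$ in this intermediate range.

## Appendix: Analysis

Standard tools, labeled (F1)–(F5), are stated in Section A.6.

### A.1 Proof of Theorem 1

Fix $x$, write $\tau=\tau_n(x)$, and let $\hat\eta(x)$ be the mean label of the selected neighbors. We claim that
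$$\mathbb E(\hat\eta(x)-\eta(x))^2\le2\tau^2 .$$
This is trivial if $\tau=1$. Otherwise $p=\mu(B(x,\tau))\ge1/(n\tau^2)$ by Lemma 11.

Condition on the training instances. They determine $k$, and the conditional mean squared error is at most $R_k(x)^2+1/(4k)$. Let $K$ be the number of instances in $B(x,\tau)$. If $K\ge1$, the choice of $k$ makes this bound at most $\tau^2+1/(4K)$. If $K=0$, the squared error is at most 1. In both cases we get at most $\tau^2+1/(K+1)$.

Since $K$ is binomial, $\mathbb E[1/(K+1)]\le1/(np)\le\tau^2$, which proves the claim. By (F1), the excess risk at $x$ is at most $2\sqrt2\,\tau\le3\tau$. Integrating over $x$ finishes the proof.

### A.2 Proof of Theorem 2

We start with a form of Assouad's argument.

**Lemma 6.** *Let $C_1,\dots,C_k$ be nonempty Borel sets and let $h_1,\dots,h_k\in(0,1/4]$ satisfy $\operatorname{dist}(C_i,C_l)\ge h_i+h_l$ for $i\ne l$. Put $U_i=\{x:\operatorname{dist}(x,C_i)<h_i\}$. If $nh_i^2\mu(U_i)\le1/32$ for all $i$, then*
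$$M_n(\mu)\ge\frac12\sum_ih_i\,\mu(C_i).$$

*Proof.* The sets $U_i$ are disjoint. Let $f_i(x)=(h_i-\operatorname{dist}(x,C_i))_+$, and for $\sigma\in\{-1,1\}^k$ let $\eta_\sigma=1/2+\sum_i\sigma_if_i$. If $x\in U_i$ and $y\in U_l$ with $i\ne l$, the separation gives $f_i(x)+f_l(y)\le\|x-y\|$. For any other pair of points, at most one $f_i$ is involved. Hence $\eta_\sigma$ is 1-Lipschitz.

For $0\le f\le1/4$, the relative entropy between coins of bias $1/2+f$ and $1/2-f$ is $2f\ln\frac{1+2f}{1-2f}\le16f^2$. Flipping $\sigma_i$ therefore changes the law of the sample by at most $16nh_i^2\mu(U_i)\le1/2$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $1/2$.

Now draw $\sigma$ uniformly. At each $x\in C_i$, any learner disagrees with the Bayes classifier with probability at least $1/4$, and each disagreement costs $2h_i$. ∎

The sets come from random ball carving, a standard device in metric embedding [4]. Lee and Naor [12] use such partitions at a spatially varying scale, as we will.

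**Lemma 7.** *Let $w$ be a nonzero finite Borel measure on a $d$-dimensional normed space, and let $h>0$. There are finitely many Borel sets, at mutual distance at least $2h$, that together carry at least half the mass of $w$. The $h$-neighborhood of each lies in a ball of radius $8dh$.*

*Proof.* Put $R=8dh$. Choose a ball $Q$ carrying at least $2/3$ of the mass. Draw $c_1,c_2,\dots$ independently and uniformly from a ball containing the $(R+h)$-neighborhood of $Q$, and set
$$C_i=\{x\in Q:\ \|x-c_i\|\le R-h,\ \ \|x-c_l\|>R+h\text{ for all }l<i\}.$$
These sets have the required separation, and the $h$-neighborhood of $C_i$ lies in $B(c_i,R)$.

A point $x\in Q$ is covered exactly when the first center to land in $B(x,R+h)$ lands in $B(x,R-h)$. This has probability
$$\Big(\frac{R-h}{R+h}\Big)^d\ge1-\frac{2dh}{R+h}>\frac34 .$$
So some outcome covers more than half the mass, and finitely many of its sets cover at least half. ∎

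We prove both parts of the theorem at once, taking $\gamma=1/(32d)$ and $N=1$ in part (a). Write $\tau=\tau_{Nn}$. For $i\ge1$, let
$$t_i=2^{-i},\qquad D_i=\{x:t_i<\tau(x)\le2t_i\}.$$
By Lemma 11, finitely many of these levels cover the space. Keep either the even or the odd indices, whichever carry more of $\int\tau\,d\mu$, and drop levels of measure zero. The kept levels satisfy
$$\sum_i t_i\,\mu(D_i)\ge\Phi_{Nn}(\mu)/4 .$$
For each kept $i$, apply Lemma 7 to the restriction of $\mu$ to $D_i$, with $h=\gamma t_i$. Intersect the resulting sets with $D_i$ and discard empty ones. We check the hypotheses of Lemma 6.

*Separation.* Within a level, this is given by Lemma 7. For kept levels $i<l$, the Lipschitz property of $\tau$ gives
$$\operatorname{dist}(D_i,D_l)\ge t_i-2t_l\ge t_i/2\ge\gamma t_i+\gamma t_l .$$

*Mass.* Let $U$ be the $h$-neighborhood of one of the sets, where $t=t_i$ and $h=\gamma t$. On $U$ we have $\tau>t-h>t/2$. By Lemma 11, any ball of radius $t/2$ centered in $U$ has mass less than $4/(Nnt^2)$.

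At most $N$ such balls are needed to cover $U$. In part (a), this is because $U$ has diameter at most $16d\gamma t=t/2$. In part (b), comparing volumes shows that a subset of $U$ with pairwise distances above $t/2$ has at most $(1+32\gamma d)^d$ points, and a maximal such subset supplies the centers. Hence
$$nh^2\mu(U)\le4\gamma^2\le1/32 .$$

Lemma 6 now yields
$$M_n(\mu)\ \ge\ \frac12\sum_i\gamma t_i\cdot\frac{\mu(D_i)}2\ \ge\ \frac{\gamma}{16}\,\Phi_{Nn}(\mu).$$

### A.3 Proof of Theorem 3

Throughout, $d$ is large and $o(1)$ terms are uniform in $\epsilon$. Set
$$
q=\Big\lceil\frac d{\ln d}\Big\rceil,\quad m=d-q,\quad j=\Big\lfloor\frac d{\ln^3d}\Big\rfloor,\quad \theta=\frac j{2d},\quad W=\frac{\epsilon j}{280\sqrt d},\quad L=\lfloor W\sqrt j\rfloor .
$$
The range of $\epsilon$ ensures that $W\ge1$ and $1\le L\le d$.

**The stars.** A point of a star with $L$ legs is described by a leg $b\in\{1,\dots,L\}$ and a position $r\in[0,1]$, where $r=0$ is the center. Let $Z=((b_i,r_i))_{i\le m}$ consist of $m$ independent random points. Each $b_i$ is uniform. Independently of it, $r_i$ equals 1 with probability $1-\theta$ and is otherwise uniform on $[0,1)$.

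Let $J(z)=\{i:r_i<1\}$, and call $z$ *typical* if $|J(z)|\le j$. The size $|J(Z)|$ is binomial with mean at most $j/2$. By Chebyshev's inequality, $Z$ is typical with probability $1-o(1)$.

**Folding and lifting.** Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Define
$$
\xi(z)=\Big(\frac{W\,b_ir_i}{L}\Big)_{i\le m},\qquad
\phi(z)=\bigotimes_{i=1}^m\Big(\cos\frac{\pi r_i}2\,e_0+\sin\frac{\pi r_i}2\,e_{b_i}\Big).
$$
Neither map depends on $b_i$ when $r_i=0$. The vector $\phi(z)$ has unit length. Each of its factors is orthogonal to its own derivative, so the vectors $\partial\phi/\partial r_i$ are mutually orthogonal, each of length $\pi/2$.

**The marginal.** Let $T=(T_0,T_1)$ be two $q\times(L+1)^m$ matrices with independent standard normal entries. The two sheets are the images of
$$F_s(z)=\big(\xi(z),\ T_s\phi(z)/\sqrt q\big)\in\mathbb R^m\times\mathbb R^q,\qquad s\in\{0,1\}.$$
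Let $S$ be a fair bit and $\zeta$ a standard normal vector in $\mathbb R^q$, with $T,S,Z,\zeta$ independent. Given $T$, define $\mu_T$ to be the law of
$$X=F_S(Z)+\big(0,\ \zeta/(d\sqrt q)\big).$$
The added noise has mean squared length $1/d^2$.

We first show that every Lipschitz function is easy to learn once $T$ is known.

**Lemma 8.** *Let $n=d^{3j+1}$. There is a measurable function $\beta$ with $M_n(\mu_T)\le\beta(T)$ for all $T$ and $\mathbb E\,\beta(T)\le\epsilon/20$.*

*Proof.* Let $DF_s(z)$ be the Jacobian of $F_s$ with respect to $(r_i)_{i\in J(z)}$. Put $\Lambda_s=\mathbb E_Z\|DF_s(Z)\|_{\rm op}^2$ and $\Lambda=(\Lambda_0+\Lambda_1)/2$.

The first block of $DF_s(z)$ has operator norm at most $W$. By the orthogonality noted above, the second block is $\pi/(2\sqrt q)$ times a $q\times|J(z)|$ standard normal matrix. So (F3) gives
$$\mathbb E_T\Lambda\le W^2+\frac{\pi^2}{4q}(2q+2\theta m+1)\le W^2+10\le11W^2. \tag{1}$$

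Fix $T$ and any 1-Lipschitz $\eta$. Let $f_s(z)=\mathbb E[\eta(X)\mid S=s,Z=z]$. This is $F_s$ composed with an average of translates of $\eta$, and that average is 1-Lipschitz. Given the legs and the set $J(Z)$, the vector $(r_i)_{i\in J(Z)}$ is uniform on a cube. On this cube $f_s$ is Lipschitz, hence differentiable almost everywhere, with gradient of length at most $\|DF_s\|_{\rm op}$. Therefore
$$\mathbb E\sum_{i\in J(Z)}(\partial f_s/\partial r_i)^2\le\Lambda_s. \tag{2}$$

*Few coordinates suffice.* Let $u$ be a function on one star that is Lipschitz on each leg and has the single value $u_0$ at the center. By Cauchy–Schwarz along the legs,
$$\operatorname{Var}u\le\mathbb E(u-u_0)^2\le\frac1L\sum_{b}\int_0^1(\partial u/\partial r)^2\,dr=\frac1\theta\,\mathbb E\big[(\partial u/\partial r)^2\,1(r<1)\big].$$
Applying this in each coordinate and using (2), we get $\sum_i\mathbb E\operatorname{Var}_if_s\le\Lambda_s/\theta$. By (F2), there is a sum $f'_s$ of functions of at most $j$ coordinates each, such that
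$$\mathbb E(f_s-f_s')^2\le\Lambda_s/(\theta j).$$

*Discretization.* Split $[0,1]$ into the point $\{1\}$ and $d$ half-open intervals of equal length. Let $\bar Z$ record each $b_i$ and the cell containing each $r_i$. Let $V$ be the span of all functions of at most $j$ coordinates of $\bar Z$. Then
$$\dim V\le\big(mL(d+1)\big)^j\le d^{3j}.$$
By independence of the coordinates, $\mathbb E[f'_s\mid\bar Z]\in V$. The Poincaré inequality on cubes of side $1/d$, together with (2), gives $\mathbb E(f_s-\mathbb E[f_s\mid\bar Z])^2\le\Lambda_s/d^2$. Conditional expectation is an orthogonal projection, so
$$\mathbb E\big(f_s-\mathbb E[f_s'\mid\bar Z]\big)^2\le\frac{\Lambda_s}{d^2}+\frac{\Lambda_s}{\theta j}\le\frac{2\Lambda_s}{\theta j}. \tag{3}$$

*The learner.* For each training instance and for the query, draw $(S,Z)$ from its conditional law given $X$. This requires only $T$, and it reproduces the joint law of $(S,Z,X,Y)$. Then apply the estimate of Lemma 12 to the variable $(S,Z)$, using one copy of $V$ for each value of $S$.

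The residual $\eta(X)-f_S(Z)$ has conditional mean zero given $(S,Z)$, and its second moment is at most $1/d^2$. With (3), this gives
$$\mathbb E\big(\hat f(S,Z)-\eta(X)\big)^2\le\frac{2\Lambda}{\theta j}+\frac{2d^{3j}}n+\frac1{d^2}\le\frac{2\Lambda+1}{\theta j},$$
where we used $\theta j\le d/3$.

The learner does not depend on $\eta$. By (F1), we may therefore take $\beta(T)=2\sqrt{(2\Lambda+1)/(\theta j)}$. Finally, (1) and $\theta j=j^2/(2d)$ give
$$\mathbb E\,\beta(T)\le2\sqrt{46}\;W\sqrt d/j\le\epsilon/20.\qquad∎$$

Next we show that a Lipschitz function can tell the sheets apart. Define
$$\eta_T(x)=1\wedge\inf\{\|x-F_0(z)\|:z\text{ typical}\}.$$
This function is 1-Lipschitz in $x$ and jointly continuous in $(T,x)$.

**Lemma 9.** *With probability $1-o(1)$ over $(T,S,Z,\zeta)$, we have $|\eta_T(X)-S|\le1/4$.*

*Proof.* The noise tends to zero in probability, $Z$ is typical with probability $1-o(1)$, and $\eta_T(F_0(z))=0$ for typical $z$. It thus suffices to show that $\eta_T(F_1(z))\to1$ in probability, uniformly over typical $z$.

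Fix such a $z$. Let $\mathcal N$ be the set of typical $z'$ with $\|\xi(z')-\xi(z)\|<1$. Only these can bring $\eta_T(F_1(z))$ below 1. Outside $J(z)\cup J(z')$, each coordinate in which $z'$ differs from $z$ contributes at least $(W/L)^2\ge1/j$ to $\|\xi(z')-\xi(z)\|^2$. So every $z'\in\mathcal N$ differs from $z$ in at most $3j$ coordinates.

Choosing these coordinates and their legs covers $\mathcal N$ by at most $(mL)^{3j}\le d^{6j}$ copies of $[0,1]^{3j}$. On each copy, $\phi$ is $(\pi/2)$-Lipschitz. For $0<u\le2$, cut each copy into subcubes of side at most $u/d$. This covers $\phi(\mathcal N)$ by at most $(2d^3/u)^{3j}$ sets of diameter at most $u$. By (F4), a standard normal vector $G$ satisfies
$$\mathbb E\sup_{z'\in\mathcal N}|\langle G,\phi(z')\rangle|=O\big(\sqrt{j\ln d}\big)=o(\sqrt q). \tag{4}$$

Let $v=T_1\phi(z)/\sqrt q$, so that $\|v\|\to1$ in probability. Since $v$ is independent of $T_0$, the vector $G=T_0^\top v/\|v\|$ is standard normal. Projecting onto the direction of $v$ gives
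$$\|F_1(z)-F_0(z')\|\ge\|v\|-\langle G,\phi(z')\rangle/\sqrt q .$$
By (4), the infimum of the right side over $\mathcal N$ tends to 1 in probability. ∎

Last, we show that a learner that does not know $T$ cannot identify the sheet of a query.

**Lemma 10.** *Draw $T$, and then draw $n'\le L^{m-j}/d^4$ labeled examples from $(\mu_T,\eta_T)$. For any learner $g$ and a fresh triple $(S,Z,X)$,*
$$\Pr(g_{n'}(X)\ne S)\ge1/2-o(1).$$

*Proof.* For a fixed classifier $h$, let
$$a_h(T)=\Pr\big(h(X)\ne S,\ Z\text{ typical}\ \big|\ T\big).$$
After averaging over $T$, the pair $(Z,X)$ is independent of $S$. Hence $\mathbb E\,a_h(T)=\Pr(Z\text{ typical})/2$ for every $h$.

We claim that $a_h$ varies very slowly with $T$. Given $J(Z)$, the matrix $\mathbb E[\phi(Z)\phi(Z)^\top\mid J(Z)]$ is a tensor product. Its factors have operator norm $1/L$ for $i\notin J(Z)$, and at most 1 otherwise. Thus
$$\big\|\mathbb E[\phi(Z)\phi(Z)^\top1(Z\text{ typical})]\big\|_{\rm op}\le L^{-(m-j)} .$$
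Normal distributions with covariance $d^{-2}I$ and means $u,u'$ are within $d\|u-u'\|/2$ in total variation. By Cauchy–Schwarz,
$$|a_h(T)-a_h(T')|\le\frac d2\,\mathbb E\big[\|(T_S-T_S')\phi(Z)\|\,1(Z\text{ typical})\big]\le\kappa\,\|T-T'\|_F,$$
where $\kappa=\frac d2L^{-(m-j)/2}$.

Now we bound the information that the sample carries about $T$. Reveal the pair $(S,Z)$ behind each training example, which is independent of $T$. Given that pair, the instance amounts to $q$ standard normal variables observed with noise of variance $d^{-2}$. The label adds at most one bit. So one example has mutual information at most
$$\tfrac q2\ln(1+d^2)+\ln2\le2d$$
with $T$. The examples are independent given $T$, and the seed is independent of everything else. Together they therefore have mutual information at most $2dn'$ with $T$.

Apply (F5), with $h$ the classifier determined by the sample and the seed:
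$$\Pr(g_{n'}(X)\ne S)\ \ge\ \tfrac12\Pr(Z\text{ typical})-\kappa\sqrt{4dn'}\ \ge\ \tfrac12-o(1)-d^{-1/2}.\qquad∎$$

We can now finish the proof of Theorem 3. Since $L\le d$,
$$\frac{L^{m-j}}{d^4}\ \ge\ \frac{L^d}{d^{\,q+j+4}}\ \ge\ \Big(\frac L{e^2}\Big)^d\ \ge\ \Big(\frac{\epsilon d}{\ln^5d}\Big)^d .$$
The last step holds for large $d$ because $L$ is of order $\epsilon d/\ln^{9/2}d$. So Lemma 10 applies to every $n'$ in the theorem.

When $|\eta_T(X)-S|\le1/4$, the Bayes label is $S$ and a disagreement with it costs at least $1/2$. By Lemmas 9 and 10, the excess risk of $g_{n'}$ under $(\mu_T,\eta_T)$, averaged over $T$, is at least $1/4-o(1)\ge1/5$.

Choose $\rho$ with $\Pr(\|T\|_F>\rho)\le1/50$, and let
$$\mathcal P=\{\mu_T:\ \beta(T)\le\epsilon,\ \|T\|_F\le\rho\}.$$
This family is totally bounded, because $\mu_T$ and $\mu_{T'}$ are within $d\|T-T'\|_F/2$ in total variation. Part (a) follows from Lemma 8, since $d^{3j+1}\le\exp(4d/\ln^2d)$.

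By Markov's inequality, the excluded values of $T$ have probability at most $1/20+1/50$. Excess risk never exceeds 1. Hence some included $T$ has excess risk at least $1/5-1/20-1/50>1/8$, which proves (b).

### A.4 Proof of Theorem 4

For the upper bound, put $\gamma=48/A\le1/12$ and $N=\lceil(1+32\gamma d)^d\rceil$. Theorems 1 and 2(b) give
$$\mathcal E_{Nn}(g^{\rm NN},\mu)\le3\,\Phi_{Nn}(\mu)\le A\,M_n(\mu).$$

For the lower bound, apply Theorem 3 with $\epsilon=1/(9A)$, which is in the permitted range for large $d$. Suppose $N\le(d/(10A\ln^5d))^d$. For large $d$ we have $n\le(10/9)^d$, and so $Nn\le(\epsilon d/\ln^5d)^d$. For any learner $g$, there is then some $\mu\in\mathcal P$ with
$$\mathcal E_{Nn}(g,\mu)\ge1/8>1/9\ge A\,M_n(\mu).$$

### A.5 Proof of Theorem 5

Part (a) follows from Theorems 1 and 2(a).

For (b), let $\mu$ put mass $2/3$ at the origin and spread the rest uniformly over the unit sphere. Take $n=\lfloor e^{d/16}\rfloor$ and $\eta(x)=1\wedge\|x\|$.

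For a query on the sphere, the points of the sphere within distance 1 form a cap of normalized measure at most $e^{-d/8}$. With probability $1-o(1)$, no training point falls in this cap and more than half the sample is at the origin. The vote is then 0 for every $k$. So every $k$-NN rule has excess risk at least $1/3-o(1)$.

On the other hand, spherical harmonics of degree $l$ have Laplace eigenvalue $l(l+d-2)$. A 1-Lipschitz function on the sphere has Dirichlet energy at most 1. Its squared $L^2$ distance from the polynomials of degree at most $l$ is therefore at most $1/((l+1)(l+d-1))$.

Take $l=\lfloor c'd\rfloor$, with $c'>0$ a small enough absolute constant that these polynomials have dimension at most $\binom{d+l}{l}\le e^{d/32}$. Apply Lemma 12 to their span together with the indicator of the origin. The mean squared error is $O(1/d^2)$, and (F1) gives $M_n(\mu)=O(1/d)$.

### A.6 Additional technical lemmas

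**Lemma 11.** *The function $\tau_n$ is 1-Lipschitz and takes values in $[n^{-1/2},1]$. If $0<t<\tau_n(x)$, then $\mu(B(x,t))<1/(nt^2)$. If $\tau_n(x)<1$, then $\mu(B(x,\tau_n(x)))\ge1/(n\tau_n(x)^2)$.*

*Proof.* The map $t\mapsto nt^2\mu(B(x,t))$ is nondecreasing, right-continuous and at most $nt^2$. This gives everything except the Lipschitz property. For that, note that $B(y,t+\|x-y\|)\supset B(x,t)$. If $t$ satisfies the defining inequality at $x$, then $t+\|x-y\|$ satisfies it at $y$. ∎

**Lemma 12.** *Let $U$ have a known law, let $Y\in[0,1]$, and put $f(u)=\mathbb E[Y\mid U=u]$. For any finite-dimensional subspace $V\subset L^2$, there is an estimate $\hat f$ from $n$ independent copies of $(U,Y)$ such that*
$$\mathbb E\|\hat f-f\|_2^2\le\inf_{v\in V}\|f-v\|_2^2+(\dim V)/n .$$

*Proof.* Take an orthonormal basis $(v_a)$ of $V$ and estimate $\langle f,v_a\rangle$ by $\frac1n\sum_iY_iv_a(U_i)$. Each of these estimates is unbiased and has variance at most $1/n$. ∎

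We have also used the following known facts.

**(F1) Plug-in bound.** Thresholding an estimate $\hat\eta$ at $1/2$ gives excess risk at most $2\,\mathbb E|\hat\eta-\eta(X)|$. Indeed, a disagreement with the Bayes label forces $|\hat\eta-\eta(X)|\ge|\eta(X)-1/2|$.

**(F2) Efron–Stein truncation** [14, Chapter 8]. Let $f$ be a square-integrable function of independent variables, and let $\operatorname{Var}_i$ denote variance in the $i$th variable with the others fixed. There is a sum $f'$ of functions of at most $j$ variables each, such that $\mathbb E(f-f')^2\le\frac1j\sum_i\mathbb E\operatorname{Var}_if$.

**(F3) Gaussian matrices** [21, 22]. The operator norm of a $q\times k$ standard normal matrix has mean at most $\sqrt q+\sqrt k$ and variance at most 1. Its second moment is thus at most $2q+2k+1$.

**(F4) Dudley's inequality** [22, Chapter 8]. Suppose a set $K$ of unit vectors can be covered by $H(u)$ sets of diameter at most $u$, for each $u\in(0,2]$. Then, for standard normal $G$ and an absolute constant $C$,
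$$\mathbb E\sup_{v\in K}|\langle G,v\rangle|\le1+C\int_0^2\sqrt{\ln H(u)}\,du .$$

**(F5) Information and bias.** Let $T$ be a standard normal vector and $\Omega$ any random variable. Suppose that for each $\omega$, the function $a(\cdot,\omega)$ is $\kappa$-Lipschitz and $\mathbb E\,a(T,\omega)=a_o$. Then
$$|\mathbb E\,a(T,\Omega)-a_o|\le\kappa\sqrt{2I(T;\Omega)} ,$$
where $I$ is mutual information. This is the bound of [16] and [19, Lemma 1], applied with the Gaussian concentration inequality $\mathbb E\,e^{\lambda(a(T,\omega)-a_o)}\le e^{\lambda^2\kappa^2/2}$ [21, Theorem 5.5].
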